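# Rebuild and Refit: Deep-Network Rates in Polynomial Time for Generic Tree-Structured Nodal Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep neural networks can estimate how nodal heterogeneity depends on nodal attributes at rates that avoid the curse of dimensionality. The guarantees, however, concern global minimizers of nonconvex losses. We obtain such rates in polynomial time for generic compositions along an unknown tree.

The tree has a fixed number $r$ of leaves, which are distinct attributes among $p$. Its gates have Hölder smoothness $\gamma>1$ and at most $s$ scalar inputs. Attributes may be dependent, provided their low-dimensional densities are bounded above and below. We assume *observability*: a change in a hidden state changes the output proportionally, on average over the other attributes. We prove that this holds for an open dense set of gates, and after almost every small polynomial perturbation of arbitrary gates.

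In a Poisson network with $n$ nodes and expected degrees of order $d\in[1,n]$, the estimator runs in time $p^r n^{O(1)}$. Its squared out-of-sample error is at most a constant times
$$(nd)^{-2\gamma/(2\gamma+s)}+n^{-2\gamma/s}+\log(np)/n .$$
The first two terms are unavoidable, so the rate is minimax whenever the third does not dominate.

## 1 Introduction

Nodes in a directed network differ in how many edges they send and receive. Degree-based models give each node its own pair of parameters (Yan, Leng and Zhu, 2016). When nodes carry attributes, one would rather learn these parameters as functions of the attributes. Such functions apply to new nodes and show which attributes matter.

Xing and Yu (2026) pursue this with NetworkNet. Their edge counts are Poisson, with a log-intensity that adds an expansiveness function of the sender to a popularity function of the receiver. Both functions are compositions of smooth maps of few variables. For smoothness $\gamma$ and $s$ variables per map, they state the in-sample rate $n^{-\gamma/(2\gamma+s)}\log^2 n$. Their out-of-sample bound has a further term $n^{\gamma/(2\gamma+s)-1/r}/\log^2 n$, which diverges once the number $r$ of active attributes exceeds $2+s/\gamma$. Their estimator is defined by a nonconvex program, and no theorem in their main text shows that the training algorithm solves it. This leaves a basic question:

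*Can deep, attribute-driven heterogeneity be estimated at the compositional rate by a procedure that provably runs in polynomial time?*

Two lines of work bear on it. The first obtains compositional rates through global optimization or model selection over very large collections (Horowitz and Mammen, 2007; Baraud and Birgé, 2014; Schmidt-Hieber, 2020; Kohler and Langer, 2021; Nagler and Langer, 2026). Tree compositions are its standard example (Mhaskar and Poggio, 2016). As Zhou, Dovrolis and Mussmann (2026) point out, such results do not show that training finds the structure. Classical smoothers are efficient, but their exponent involves $r$ instead of $s$ (Stone, 1982).

The second line gives explicit estimators for particular structures. These include additive, unknown-link and weakly separable models (Linton and Nielsen, 1995; Horowitz, 2001; Pinkse, 2001). They also include manifold-index models (Wu and Maggioni, 2026) and compositions of polynomial features of Gaussian inputs (Tabanelli et al., 2026). Pinkse's marginal integration estimator is the closest precursor of ours. Analyses of that kind first smooth in the full dimension, and typically require more smoothness as that dimension grows.

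We know of no earlier polynomial-time guarantee at the compositional rate for an open dense set of deep nonparametric targets. This paper gives one for trees of fixed size with $\gamma>1$, and makes three contributions.

First, we prove the rate in the abstract for observable compositions, together with a lower bound. The tree and active attributes are unknown. Gates need not be monotone, hidden states may be vectors, and the design density is unknown and may be discontinuous. Second, we show that observability is generic for every tree architecture. Third, we recover the active attributes and their interactions when the signals exceed the estimation error. Interactions are among the open directions named by Xing and Yu.

The method alternates two convex steps. One reads approximate hidden states off the current estimate. The other fits a piecewise additive model in those states. The main lemma shows that this cycle contracts the error.

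Several ingredients have precedents:

- Describing a state by its effects on the output is the idea of predictive state representations (Littman, Sutton and Singh, 2002).
- The cycle is a relative of the Gauss–Newton method. Nickl and Wang (2024) also combine local stability with a warm start to obtain polynomial-time guarantees.
- The genericity argument adapts ideas of Aeyels (1981) and Sauer, Yorke and Casdagli (1991).
- Rates that track a vanishing noise level were studied for Besov classes by DeVore et al. (2025).

Section 2 presents the model, algorithms and theorems. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Notation

Fix $\gamma>1$ and integers $2\le s\le r$, and let $p\ge r$. Put $\ell=\lceil\gamma\rceil-1$ and $\gamma'=\min(\gamma-1,1)$. The $C^\gamma$ norm is the largest of the supremum norms of the derivatives of order at most $\ell$ and the $(\gamma-\ell)$-Hölder constants of those of order $\ell$.

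We write $\|\cdot\|_2$ for the Lebesgue $L_2$ norm on a unit cube, and $\|h\|_\circ=\|h-\int h\|_2$. Constants $C$ may change between appearances and never depend on $n$, $p$ or $d$.

### 2.2 Model

Node $i$ has attributes $x_i\in[0,1]^p$. Given the attributes, the edge counts are independent, with
$$A_{ij}\sim\mathrm{Poisson}\Big(\frac dn\,e^{\alpha(x_i)+\beta(x_j)}\Big),\qquad i\ne j,\quad 1\le d\le n. \tag{1}$$
Taking $d=n$ gives the model of Xing and Yu with unit scaling constant. A constant can be moved between $\alpha$ and $\beta$, so we measure errors in $\|\cdot\|_\circ$.

**Definition 1 (Tree composition).** An *architecture* is a rooted tree whose leaves are at most $r$ distinct attributes. Every internal vertex has at least two children. Each vertex $v$ has a dimension $k_v\ge1$, equal to one at the leaves and at the root $o$. The dimensions of the children of an internal vertex $v$ sum to $s_v\le s$. Internal vertices other than the root are called *hidden*.

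Each internal vertex has a *gate* $g_v:[0,1]^{s_v}\to\mathbb R^{k_v}$, with values in $[0,1]^{k_v}$ if $v$ is hidden. The *state* of a leaf is its attribute. The state of an internal vertex is
$$u_v=g_v(u_{[v]}),$$
where $u_{[v]}$ concatenates the states of its children. The function computed is $u_o$.

For hidden $v$, let $z$ collect the leaves that are not below $v$. Let $F_v(a,z)$ be the output when the state of $v$ is overwritten by $a$. Thus $u_o=F_v(u_v,z)$, and $u_v$ does not depend on $z$.

**Definition 2 (Observability).** The gates are *$\kappa$-observable* if every hidden $v$ satisfies
$$\|F_v(a,\cdot)-F_v(a',\cdot)\|_2\ge\kappa|a-a'|\qquad\text{for all }a,a'\in[0,1]^{k_v}. \tag{2}$$
They are *observable* if this holds for some $\kappa>0$. The class $\mathcal F(B,\kappa)$ consists of the functions computed, on some architecture, by $\kappa$-observable gates with $C^\gamma$ norms at most $B$.

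### 2.3 Algorithms

**Readouts.** Enumerate the monomials in $z$ as $\psi_1,\psi_2,\ldots$. A *readout* for a hidden vertex $v$ is a polynomial map $\pi_v:\mathbb R^K\to\mathbb R^{k_v}$ with rational coefficients. It acts on a function $h$ of the leaves by
$$R_vh=\pi_v\Big(\big[\textstyle\int h\psi_1\,dz\big]_L,\ldots,\big[\int h\psi_K\,dz\big]_L\Big),$$
where $[\cdot]_L$ truncates to $[-L,L]$. The result is a function of the leaves below $v$.

**A convex class of gates.** For $k\le s$, divide $[-1,2]^k$ into $2^{jk}$ equal cubes. Let $V_j$ consist of the continuous functions that are polynomials of degree at most $\ell$ in each variable on each cube. Parametrize $V_j$ by values at equally spaced Lagrange nodes. With $J=\lceil\log_2(nd)/(2\gamma+s)\rceil$, set
$$\mathcal B(L)=\Big\{\sum_{j=0}^J\varphi_j:\ \varphi_j\in V_j\text{ has nodal values in }[-L2^{-j\gamma},L2^{-j\gamma}]\Big\}.$$
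Arguments outside $[-1,2]^k$ are projected onto that cube. For vector-valued maps, membership is understood coordinatewise.

A *tuning vector* consists of a readout for each hidden vertex and positive integers $L,M$. We encode tuning vectors as bit strings, writing all integers in unary.

**Algorithm 1 (Estimation of $\alpha$).**

1. Put $N=\lfloor n/2\rfloor$ and $Y_i=d^{-1}\sum_{j>N}A_{ij}$ for $i\le N$.
2. Split the pairs $(x_i,Y_i)$ into disjoint batches. The pilot and validation batches have size $\lfloor N/4\rfloor$. For $t=1,\ldots,T=\lceil\log_2n\rceil$, batch $t$ has size $N_t=\lfloor N/(4t^2)\rfloor$.
3. Run Algorithm 2 for every architecture and every tuning vector of at most $\log_2 n$ bits. Truncate each output to $I=[e^{-2B}/2,\,e^{2B}]$.
4. Let $\hat f$ be the output with least squared error on the validation batch. Return $\hat\alpha=\log\hat f$.

The transposed network gives $\hat\beta$. If $n$ is too small for these steps to be defined, return zero.

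**Algorithm 2 (Rebuild and refit).** Partition the cube of leaf attributes into cubes $Q$ of side $1/M$. On each $Q$, let $f_0$ be the average pilot response, or zero if there is none. Start from $\tilde f=f_0$. For $t=T,T-1,\ldots,1$, do the following.

1. *Rebuild.* At a leaf, let $\bar w_v$ be its attribute. Going upward through the hidden vertices, set
$$\bar\Gamma_v\in\arg\min_{\varphi\in\mathcal B(L)}\|\varphi(\bar w_{[v]})-R_v\tilde f\|_2,\qquad \bar w_v=\bar\Gamma_v(\bar w_{[v]}).$$
2. *Refit.* Compute a least squares fit $\hat h$ to batch $t$ over the convex class
$$\mathcal V=\Big\{\sum_Q\mathbf 1_Q\sum_{v\text{ internal}}\varphi_{Q,v}(\bar w_{[v]}):\ \varphi_{Q,v}\in\mathcal B(L^2)\text{ real-valued}\Big\}.$$
3. *Project.* Replace $\tilde f$ by the $L_2$ projection of $\hat h$ onto the ball $\{h:\|h-f_0\|_2\le M^{-1/2}\}$.

Return $\tilde f$.

The procedure uses $\gamma,s,r,B$ and $d$. It does not use $\kappa$, the true architecture or the design density.

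### 2.4 Theoretical Results

**Assumption 1 (Nodal heterogeneity).** Both $\alpha$ and $\beta$ belong to $\mathcal F(B,\kappa)$, where $B,\kappa>0$. Their architectures may differ.

**Assumption 2 (Nodal attributes).** The vectors $x_i$ are independent with a common law $P$. Every set of at most $2r$ coordinates has a density between $1/C_0$ and $C_0$.

Define
$$\varepsilon_n^2=(nd)^{-\frac{2\gamma}{2\gamma+s}}+n^{-\frac{2\gamma}{s}}+\frac{\log(np)}n .$$

**Theorem 1.** *Consider model (1) under Assumptions 1 and 2.*

*(a) Algorithm 1 can be implemented in $O(p^rn^{C_r})$ arithmetic operations, where $C_r$ depends only on $r$. For a constant $C=C(\gamma,s,r,B,\kappa,C_0)$,*
$$\mathbb E\big(\|\hat\alpha-\alpha\|_\circ^2+\|\hat\beta-\beta\|_\circ^2\big)\le C\varepsilon_n^2 .$$

*(b) For every estimator, regardless of running time, the supremum of this risk over $\alpha,\beta\in\mathcal F(B,\kappa)$ is at least*
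$$C^{-1}\big\{(nd)^{-2\gamma/(2\gamma+s)}+n^{-2\gamma/s}\big\}.$$

Suppose $p$ grows at most polynomially in $n$, and $d\le n^a$ for some $a<s/(2\gamma)$. Then the bounds match up to a constant. This covers bounded degrees for every $\gamma>1$, where the rate is $n^{-2\gamma/(2\gamma+s)}$. It covers all degrees when $2\gamma<s$. In a dense network the upper bound is of order $n^{-2\gamma/s}+\log(np)/n$.

The next theorem shows that observability excludes only exceptional gates. Fix an architecture. Let $\Theta$ be the set of gate collections with $C^\gamma$ norms less than $B$ whose hidden gates take values in the open unit cubes.

**Theorem 2.** *The observable collections form an open dense subset of $\Theta$ in the $C^\gamma$ topology. Moreover, fix any $g\in\Theta$ and any integer $D>3s/\gamma'$. Among collections $q$ of polynomial maps of degree at most $D$ with $g+q\in\Theta$, Lebesgue almost every $q$ makes $g+q$ observable.*

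Thus one polynomial-time estimator has risk $O(\varepsilon_n^2)$ on an open dense set of gates, for every architecture. The constant depends on the target through $\kappa$.

We turn to selection. Let $E_k$ integrate out attribute $k$. For nonempty $S\subseteq[p]$, put
$$\iota_S(h)=\Big\|\prod_{k\in S}(\mathrm{Id}-E_k)h\Big\|_2 .$$
Attribute $k$ is active exactly when $\iota_{\{k\}}>0$. In general, $\iota_S(h)>0$ means that $h$ is not a sum of functions each omitting an attribute of $S$.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose every nonzero $\iota_S(\alpha)$ exceeds $2\tau$. With probability at least $1-C\varepsilon_n^2/\tau^2$,*
$$\{S:\iota_S(\hat\alpha)>\tau\}=\{S:\iota_S(\alpha)>0\}.$$
*The same holds for $\beta$.*

**Remark 1.** Theorem 1(a) is deduced from a regression result, Proposition 1 below. For ordinary regression with standard Gaussian noise, a target in $\mathcal F(B,\kappa)$ and Assumption 2, it gives squared error $O\{n^{-2\gamma/(2\gamma+s)}+\log(np)/n\}$ in polynomial time.

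## 3 Examples

**Monotone hierarchies.** Suppose the states are scalar and each gate has derivative at least $c_0\in(0,1]$ in absolute value along each hidden input. The chain rule gives (2) with $\kappa=c_0^r$. Take a binary tree with 16 leaves, $\gamma=2$, bounded degrees and $p$ polynomial in $n$. The squared error is then $O(n^{-2/3})$, compared with Stone's rate $n^{-1/5}$.

**Pure interactions.** Let $u_1$ and $u_2$ be gates on disjoint pairs of attributes, and let $\alpha=(u_1-\frac12)(u_2-\frac12)$. Then (2) holds with $\kappa=\min_j\|u_j-\frac12\|_2$. If both states have integral $\frac12$, then $\alpha$ has no main effects under the uniform law.

**Recurrent models.** Let a state in $[0,1]^k$ be updated by an unknown gate each time a new attribute is read, with only a final scalar output entering (1). This is an architecture with $s=k+1$. For generic gates, the exponent is the same for every fixed sequence length.

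## 4 Conclusion and Discussion

For generic tree compositions with $\gamma>1$, compositional rates do not require global optimization over a deep network. Polynomially many convex least squares problems suffice, even with dependent attributes.

The result has several limits.

- It does not cover the whole class of Xing and Yu, who allow reused variables, smoothness at most one, growing $r$ and fixed designs. A reused variable can be carried inside vector states, but this increases $s$.
- The constants come from a compactness argument and may be very large. The theorem establishes polynomial complexity, and we make no claim about practical speed or gradient training.
- We do not show that the term $\log(np)/n$ is necessary.
- We make no claim for targets that have no observable representation.

The tree structure is essential to the construction of readouts in Lemma 2. Finding stable readouts when hidden states are shared is the main obstacle to treating general compositions.

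## Supplementary Materials

### S1. The class of gates

**Lemma 1.** *The following hold with $C$ depending only on $\gamma$ and $s$.*

*(a) The class $\mathcal B(L)=L\mathcal B(1)$ is compact, convex and symmetric. Its span has dimension at most $C2^{Js}$. Its members are bounded by $CL$ and are $CL$-Lipschitz.*

*(b) If $\|\Gamma\|_{C^\gamma}\le L/C$, some $\Gamma^J\in\mathcal B(L)$ satisfies $|\Gamma-\Gamma^J|\le L2^{-J\gamma}$ on $[-1,2]^k$.*

*(c) For $0<\tau\le1$, the class $\mathcal B(1)$ has a uniform $\tau$-net of log-cardinality at most $C\tau^{-s/\gamma}$.*

*Proof.* Level $j$ has at most $C2^{js}$ coefficients, supremum norm at most $CL2^{-j\gamma}$, and Lipschitz constant at most $CL2^{j(1-\gamma)}$. Summing over $j$ proves (a), since $\gamma>1$.

Let $I_j$ be Lagrange interpolation onto $V_j$. Taylor's theorem gives $\|\Gamma-I_j\Gamma\|_\infty\le C\|\Gamma\|_{C^\gamma}2^{-j\gamma}$. The spaces are nested, so $\varphi_0=I_0\Gamma$ and $\varphi_j=I_j\Gamma-I_{j-1}\Gamma$ prove (b).

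For (c), choose $j_*$ with $2^{-j_*\gamma}\asymp\tau$ so that the higher levels contribute at most $\tau/2$. At each level $j\le j_*$, round the coefficients to multiples of $\tau2^{j-j_*}/C$. The total rounding error is at most $\tau/2$. The log-number of outcomes is at most $C\sum_{j\le j_*}2^{js}(1+j_*-j)\le C2^{j_*s}$. ∎

### S2. Reading the states from the output

**Lemma 2.** *Fix $B_1,\kappa_1>0$. There are a finite set of readouts and a constant $G$ with the following property. For every $f\in\mathcal F(B_1,\kappa_1)$, readouts from this set can be assigned to its hidden vertices so that, for all $L\ge B_1$, the functions*
$$w_v=R_vf\ \ (v\text{ hidden}),\qquad w_o=f,\qquad w_v=u_v\ \ (v\text{ a leaf})$$
*satisfy at every internal vertex*
$$w_v=\Gamma_v(w_{[v]}),\qquad \|\Gamma_v\|_{C^\gamma(\mathbb R^{s_v})}\le G,\qquad w_{[v]}\in[-\tfrac12,\tfrac32]^{s_v}. \tag{3}$$
*Also $\|R_vh-R_vh'\|_2\le C_L\|h-h'\|_2$ for all $h,h'$.*

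*Proof.* There are finitely many architectures up to leaf labels, so fix one. Fix a hidden vertex $v$ and write $k=k_v$.

*Step 1: finitely many moments determine the state.* For the moment, fix the gates. The normalized differences
$$\frac{F_v(a,\cdot)-F_v(a',\cdot)}{|a-a'|}=\int_0^1\partial_aF_v\big(a'+\theta(a-a'),\cdot\big)\frac{a-a'}{|a-a'|}\,d\theta$$
have compact closure in $L_2$, because $F_v$ is $C^1$. By (2), this closure omits zero. Each of its elements therefore has a nonzero inner product with some monomial, and by compactness finitely many monomials suffice. So for some $K$ and $c_1>0$, the $C^1$ map
$$\mu(a)=\Big(\int F_v(a,z)\psi_j(z)\,dz\Big)_{j\le K}$$
satisfies $|\mu(a)-\mu(a')|\ge c_1|a-a'|$.

*Step 2: a polynomial nearly inverts $\mu$.* The Jacobian of $\mu$ has full column rank. Extend $\mu$ to a $C^1$ map on $\mathbb R^k$ and apply the inverse function theorem to $k$ suitable coordinates. Near each point of $\mu([0,1]^k)$, this gives a $C^1$ map that agrees with $\mu^{-1}$ on that set. A partition of unity joins these into a $C^1$ map $H:\mathbb R^K\to\mathbb R^k$ with $H\circ\mu=\mathrm{id}$ on $[0,1]^k$.

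Rational polynomials are dense in $C^1$ on a cube. Hence, for any $\eta>0$, some readout satisfies
$$\|\pi_v\circ\mu-\mathrm{id}\|_{C^1([0,1]^k)}<\eta. \tag{4}$$

*Step 3: uniformity.* Condition (4) is open in the $C^1$ topology on the gates. The $\kappa_1$-observable collections with norms at most $B_1$ are compact in this topology, by Arzelà–Ascoli and $\gamma>1$. For fixed $\eta$, finitely many readouts therefore serve all such collections. The maps $\pi_v\circ\mu$ are then uniformly bounded in $C^\gamma$.

*Step 4: change of coordinates.* Let $\mathcal E$ be an extension operator from a unit cube to Euclidean space that is bounded on both $C^1$ and $C^\gamma$. Higher-order reflection across the faces, followed by a cutoff, gives one. Put
$$\phi_v=\mathrm{id}+\mathcal E(\pi_v\circ\mu-\mathrm{id}).$$
Choose $\eta=\eta(\gamma,s)$ so that $\phi_v-\mathrm{id}$ has supremum norm and Lipschitz constant at most $1/2$. Then $\phi_v$ is a diffeomorphism of $\mathbb R^k$, and both $\phi_v-\mathrm{id}$ and $\phi_v^{-1}-\mathrm{id}$ are uniformly bounded in $C^\gamma$.

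The coordinates of $\mu$ are bounded by $B_1$, so truncation is inactive and $R_vf=\pi_v(\mu(u_v))=\phi_v(u_v)$. Take $\phi_v=\mathrm{id}$ at the leaves and the root. Then
$$\Gamma_v=\phi_v\circ\mathcal Eg_v\circ(\phi_c^{-1})_{c\text{ child of }v}$$
satisfies (3). The last claim follows from Cauchy–Schwarz, since $\pi_v$ is Lipschitz on $[-L,L]^K$. ∎

### S3. The contraction

Write $\rho=2^{-J\gamma}$.

**Lemma 3.** *There are $L$, $M_0$ and $C_2$, depending only on $\gamma,s,r,B_1,\kappa_1$, with the following property. Let $f\in\mathcal F(B_1,\kappa_1)$, and use its architecture and the readouts of Lemma 2. Suppose*
$$M\ge M_0,\qquad \rho\le M^{-1/2},\qquad \delta:=\|\tilde f-f\|_2\le3M^{-1/2}.$$
*Then the class $\mathcal V$ built from $\tilde f$ contains a function $f^*$ with*
$$\|f^*-f\|_2\le C_2\big(M^{-\gamma'/(r+2)}\delta+\rho\big).$$

*Proof.* Choose $L\ge B_1$ large in terms of $G,\gamma,s,r$, so that Lemma 1(b) gives approximants $\Gamma_v^J\in\mathcal B(L)$. At the root, define $\bar\Gamma_o=\Gamma_o^J$ and $\bar w_o=\bar\Gamma_o(\bar w_{[o]})$. Constants in this proof do not depend on $M$.

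*Step 1: the rebuilt states are close to the true ones.* For hidden $v$, compare the minimizer $\bar\Gamma_v$ with $\Gamma_v^J$. This gives
$$\|\bar w_v-w_v\|_2\le\|\Gamma_v^J(\bar w_{[v]})-w_v\|_2+2\|R_v\tilde f-R_vf\|_2\le C\big(\|\bar w_{[v]}-w_{[v]}\|_2+\rho+\delta\big).$$
The final bound also holds at the root. Induction from the leaves yields
$$\|\bar w_v-w_v\|_2\le C(\delta+\rho)\qquad\text{for all }v. \tag{5}$$

The functions $\bar w_v-w_v$ are uniformly bounded and uniformly Lipschitz on a cube of dimension at most $r$. If one of them has size $y$ at some point, it has size at least $y/2$ on a set of volume at least $y^r/C$. Therefore
$$\zeta:=\max_v\|\bar w_v-w_v\|_\infty\le C(\delta+\rho)^{2/(r+2)}\le CM^{-1/(r+2)}. \tag{6}$$
Choose $M_0$ so that $\zeta\le1/2$. Then $\bar w_{[v]}\in[-1,2]^{s_v}$.

*Step 2: an exact expansion.* Put $e_v=(\Gamma_v-\bar\Gamma_v)(\bar w_{[v]})$. Then
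$$w_v-\bar w_v=e_v+\sum_{c\text{ child of }v}D_{vc}\,(w_c-\bar w_c),$$
where
$$D_{vc}=\int_0^1\partial_c\Gamma_v\big(\bar w_{[v]}+\theta(w_{[v]}-\bar w_{[v]})\big)\,d\theta .$$
These matrices are bounded, so (5) gives $\|e_v\|_2\le C(\delta+\rho)$. Substituting from the root downward gives
$$f=\bar w_o+\sum_{v\text{ internal}}D_ve_v. \tag{7}$$
Here the row vector $D_v$ is the product of the matrices along the path from $o$ to $v$, and $D_o=1$.

*Step 3: freezing the coefficients.* Let $x_Q$ be the centre of $Q$. Define a constant vector $D_{v,Q}$ by replacing each factor $D_{v'c}$ of $D_v$ by $\partial_c\Gamma_{v'}(w_{[v']}(x_Q))$. Its size is bounded in terms of $G,s,r$. The derivatives of the gates are $\gamma'$-Hölder and the states are Lipschitz. So on $Q$,
$$|D_v-D_{v,Q}|\le C(\zeta+1/M)^{\gamma'}\le CM^{-\gamma'/(r+2)}.$$
Set
$$f^*=\bar w_o+\sum_Q\mathbf 1_Q\sum_vD_{v,Q}\,(\Gamma_v^J-\bar\Gamma_v)(\bar w_{[v]}).$$
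By Lemma 1(a), $D_{v,Q}(\Gamma_v^J-\bar\Gamma_v)\in\mathcal B(2L|D_{v,Q}|_1)$. This class lies in $\mathcal B(L^2)$ by the choice of $L$, so $f^*\in\mathcal V$.

By (7), on $Q$,
$$f-f^*=\sum_v\Big\{(D_v-D_{v,Q})e_v+D_{v,Q}(\Gamma_v-\Gamma_v^J)(\bar w_{[v]})\Big\}.$$
Hence $\|f-f^*\|_2\le CM^{-\gamma'/(r+2)}(\delta+\rho)+C\rho$. ∎

### S4. Least squares at small noise

The next lemma has an absolute constant in front of the approximation error. This lets us choose $M$ large without losing the contraction.

**Lemma 4.** *Observe $m\ge2$ independent pairs with $x_i\sim P$ and $Y_i=f(x_i)+\xi_i$. Assume that $\xi_i$ has conditional mean zero and conditional variance at most $\sigma^2$. Let $\mathcal V$ be a compact convex class of functions bounded by $H\ge 1$, whose span has dimension at most $D$. Suppose that for $0<\tau\le2H$ it has a uniform $\tau$-net of log-cardinality at most $H\tau^{-s/\gamma}$. Then the least squares fit satisfies, for every fixed $f^*\in\mathcal V$,*
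$$\mathbb E\|\hat h-f\|_{L_2(P)}^2\le200\|f^*-f\|_{L_2(P)}^2+C\Big(\frac{\sigma^2D}m+m^{-2\gamma/s}+\frac{\log m}m\Big),$$
*where $C=C(H,\gamma,s)$.*

*Proof.* Let $P_m$ and $\|\cdot\|_m$ be the empirical measure and norm, and put $e=\hat h-f^*$. Convexity gives $\|e\|_m^2\le\langle Y-f^*,e\rangle_m$. Hence $\|e\|_m\le\|f-f^*\|_m+\|\Pi\xi\|_m$, where $\Pi$ projects onto the span of $\mathcal V$ evaluated at the sample. It follows that
$$\mathbb E\|e\|_m^2\le2\|f-f^*\|_{L_2(P)}^2+2\sigma^2D/m. \tag{8}$$

Put $\tau_0=m^{-\gamma/s}$, and let $\tau$ range over the numbers $2^j\tau_0\le2H$ with $j\ge0$. For each $\tau$, take a $\tau/4$-net of $\mathcal V-f^*$. Let $\mathcal S_\tau$ consist of the empty set and the sets $\{|e'|>3\tau/4\}$ for $e'$ in this net. Some member of $\mathcal S_\tau$ lies between $\{|e|>\tau\}$ and $\{|e|>\tau/2\}$. Thus
$$P(|e|>\tau)\le2P_m(|e|>\tau/2)+Z_\tau,\qquad Z_\tau=\max_{S\in\mathcal S_\tau}\{P(S)-2P_m(S)\}.$$
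For each fixed set $S$,
$$\mathbb E\,e^{m\{P(S)-2P_m(S)\}/2}=e^{mP(S)/2}\{1-(1-e^{-1})P(S)\}^m\le1 .$$
Jensen's inequality gives $\mathbb EZ_\tau\le2\log|\mathcal S_\tau|/m\le C\tau^{-s/\gamma}/m$.

Pointwise, we have $e^2\le\tau_0^2+4\sum_\tau\tau^2\mathbf 1\{|e|>\tau\}$ and $\sum_\tau\tau^2\mathbf 1\{|e|>\tau/2\}\le16e^2/3$. Therefore
$$\mathbb E\|e\|_{L_2(P)}^2\le43\,\mathbb E\|e\|_m^2+\tau_0^2+\frac Cm\sum_\tau\tau^{2-s/\gamma}.$$
The last term is $O(\tau_0^2)$ if $s>2\gamma$, and $O(\log m/m)$ otherwise. Combining this with (8) and the triangle inequality proves the lemma. ∎

### S5. Proofs of Theorem 1 and Corollary 1

**Proposition 1.** *Let $(x_i,Y_i)$, $i\le N=\lfloor n/2\rfloor$, be independent and identically distributed, with attributes satisfying Assumption 2. Suppose $Y_i=f(x_i)+\xi_i$, where $f\in\mathcal F(B_1,\kappa_1)$ takes values in a known bounded interval $I$. Suppose also that, for some $d\in[1,n]$,*
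$$\mathbb E(e^{\theta\xi_i}\mid x_i)\le e^{C_1\theta^2/d}\qquad\text{for }|\theta|\le1. \tag{9}$$
*Then the function $\hat f$ from steps 2–4 of Algorithm 1 satisfies $\mathbb E\|\hat f-f\|_2^2\le C\varepsilon_n^2$.*

*Proof.* Condition (9) implies conditional mean zero and conditional variance at most $2C_1/d$.

*A good tuning vector.* Take the true architecture, the readouts of Lemma 2, and $L$ from Lemma 3. Choose a constant $M\ge M_0$ such that
$$400\,C_0^2C_2^2M^{-2\gamma'/(r+2)}\le\tfrac12$$
and such that $f$ oscillates by at most $M^{-1/2}/2$ on each cube $Q$. This tuning vector belongs to a finite set that does not depend on $f$. So for $n$ above a constant it is tried, $\rho\le M^{-1/2}$, and every batch has at least two observations. For smaller $n$ the claim follows from boundedness.

*The pilot.* There are boundedly many cubes, each with probability bounded below. Apply Chebyshev's inequality to the count and the response sum in each cube. With probability at least $1-C/n$, we obtain $\|f_0-f\|_2\le M^{-1/2}$.

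Condition on a pilot batch with this property. The ball in the projection step contains $f$. Projection therefore cannot increase the error, and every iterate is within $2M^{-1/2}$ of $f$.

*The iteration.* Given the batches already used, $\mathcal V$ is fixed. By Lemma 1, it meets the conditions of Lemma 4 with a constant $H$ and $D\le C2^{Js}$. Let $\delta_t$ be the error after round $t$, and let $\delta_{T+1}$ be the pilot error. Lemmas 3 and 4 and Assumption 2 give
$$\mathbb E\delta_t^2\le\tfrac12\mathbb E\delta_{t+1}^2+C\Big(\rho^2+\frac{2^{Js}}{dN_t}+N_t^{-2\gamma/s}+\frac{\log n}{N_t}\Big)\le\tfrac12\mathbb E\delta_{t+1}^2+Ct^C\varepsilon_n^2 .$$
Hence
$$\mathbb E\delta_1^2\le2^{-T}+C\varepsilon_n^2\sum_{t\ge1}2^{1-t}t^C\le C\varepsilon_n^2 .$$
Truncation to $I$ cannot increase the error, and a failed pilot contributes at most $C/n$. So one candidate $h^*$ has $\mathbb E\|h^*-f\|_2^2\le C\varepsilon_n^2$.

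*Validation.* Condition on the candidates, of which there are at most $Cnp^r$. For a candidate $h$, put $e=h-f$ and
$$Z_h=(Y-h)^2-(Y-f)^2=e^2-2\xi e.$$
Since $e$ is bounded, (9) gives a constant $\lambda>0$ with
$$\mathbb E(e^{-\lambda Z_h}\mid x)\le\exp(-3\lambda e^2/4)\le1-\lambda e^2/2 .$$
Let $\bar Z_h$ be the average of $Z_h$ over the validation batch. Exponential moments and Jensen's inequality give
$$\mathbb E\max_h\Big\{\tfrac12\|h-f\|_{L_2(P)}^2-\bar Z_h\Big\}\le\frac{C\log(np)}n .$$
Since $\bar Z_{\hat f}\le\bar Z_{h^*}$, we obtain
$$\mathbb E\|\hat f-f\|_{L_2(P)}^2\le2\,\mathbb E\|h^*-f\|_{L_2(P)}^2+C\log(np)/n .$$
Each difference involves at most $2r$ attributes, so Assumption 2 finishes the proof. ∎

**Proof of Theorem 1(a).** Condition on the attributes of the nodes $j>N$. The pairs $(x_i,Y_i)$ are then independent and identically distributed. Given $x_i$, the variable $dY_i$ is Poisson with mean $df(x_i)$, where
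$$f=c_\beta e^{\alpha},\qquad c_\beta=\frac1n\sum_{j>N}e^{\beta(x_j)}\in[e^{-B}/2,\,e^B].$$
Replacing the root gate $g_o$ by $c_\beta e^{g_o}$ shows that $f\in\mathcal F(B_1,\kappa e^{-2B}/2)$ for a constant $B_1$. Also $f$ takes values in $I$. For $|\theta|\le1$,
$$\log\mathbb E(e^{\theta\xi_i}\mid x_i)=df(x_i)\,(e^{\theta/d}-1-\theta/d)\le e^{2B}\theta^2/d .$$
So Proposition 1 applies. The logarithm is Lipschitz on $I$, which gives $\|\hat\alpha-\alpha\|_\circ\le C\|\hat f-f\|_2$. The argument for $\beta$ is symmetric.

It remains to bound the running time. There are $O(np^r)$ runs, each with $O(\log n)$ least squares problems over a box. Since $2^{Js}=O(n^2)$ and $M\le\log_2n$, each problem has $O(n^2\log^rn)$ variables. Evaluate all integrals by Riemann sums of mesh $1/(Mn^2)$, and solve the resulting convex quadratic programs to accuracy $n^{-2}$. This takes $O(n^{C_r})$ operations per run.

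Only the good tuning vector needs numerical accuracy. For it, all integrands are bounded and Lipschitz on each $Q$, uniformly in $n$. The numerical errors therefore add $O(1/n)$ to $\rho$ in Lemma 3. They also add $O(1/n)$ to the empirical error of the refit and to the error of the projection. The iterates stay within $3M^{-1/2}$ of $f$, and the extra terms are absorbed in $\varepsilon_n$. ∎

**Proof of Theorem 1(b).** Take $\beta=0$ and a single gate on $s$ attributes. There are no hidden vertices, so (2) is vacuous. Put
$$m=\big\lceil\min\{(3n)^{1/s},(nd)^{1/(2\gamma+s)}\}\big\rceil,$$
and divide $[0,1]^s$ into $m^s$ equal cubes $Q$. Let $\chi$ be a nonzero smooth function with integral zero, supported inside the unit cube. Let $\chi_Q$ be its rescaled copy on $Q$, of the same height. For a small constant $c_1>0$, all the functions
$$\alpha_\omega=c_1m^{-\gamma}\sum_Q\omega_Q\chi_Q,\qquad\omega_Q\in\{-1,1\},$$
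belong to $\mathcal F(B,\kappa)$. Give $\omega$ the uniform prior and condition on the attributes.

At least half of the cubes contain at most $\lfloor2n/m^s\rfloor$ nodes. Flipping the sign of such a cube changes the law of the network by Kullback–Leibler divergence at most
$$Cc_1^2\,d\,m^{-2\gamma}\lfloor2n/m^s\rfloor .$$
This is zero if $m^s\ge3n$. Otherwise $m^{2\gamma+s}\ge nd$, and the divergence is at most $1/2$ for small $c_1$. By Pinsker's inequality, any estimate of that sign is wrong with probability at least $1/4$.

The $\chi_Q$ are orthogonal to each other and to constants. Estimate $\omega_Q$ by the sign of $\langle\hat\alpha,\chi_Q\rangle$. By Bessel's inequality, each wrong sign contributes at least $m^{-2\gamma-s}/C$ to $\|\hat\alpha-\alpha_\omega\|_\circ^2$. The Bayes risk is thus at least $m^{-2\gamma}/C$, which is the claimed bound. ∎

**Proof of Corollary 1.** Each operator $\prod_{k\in S}(\mathrm{Id}-E_k)$ is an orthogonal projection that annihilates constants. Hence $\max_S|\iota_S(\hat\alpha)-\iota_S(\alpha)|\le\|\hat\alpha-\alpha\|_\circ$. Apply Markov's inequality and Theorem 1(a). ∎

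### S6. Proof of Theorem 2

Each $F_v$ depends continuously on the gates in the $C^1$ topology. Condition (2) therefore survives small perturbations, with $\kappa/2$ in place of $\kappa$. This proves openness. Since $\Theta$ is open, density follows from the almost-everywhere statement, which we now prove.

For a child $c$ of $v$, write the gate as $g_v(a,y)$. Here $a$ is the input from $c$, and $y$ collects the other inputs. Call $y$ *attainable* if some values of the attributes produce it. Put
$$\Delta_cg_v(a,a';y)=\int_0^1\partial_ag_v\big(a'+\theta(a-a'),y\big)\,d\theta .$$
Call a vertex $v$ *good* if both of the following hold.

1. The first coordinate of $u_v$ is not constant.
2. For every hidden child $c$, all $a,a'\in[0,1]^{k_c}$ and every vector $\nu\ne0$, some attainable $y$ has $\Delta_cg_v(a,a';y)\nu\ne0$.

Leaves are good.

*Step 1: if all vertices are good, the gates are observable.* Let $v=v_0,v_1,\ldots,v_m=o$ be the path from a hidden vertex to the root. Given $z$, let $y_i$ be the states of the children of $v_i$ other than $v_{i-1}$. Starting from $a_0=a$ and $a_0'=a'$, put
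$$a_i=g_{v_i}(a_{i-1},y_i),\qquad a_i'=g_{v_i}(a_{i-1}',y_i),\qquad \Delta_i=\Delta_{v_{i-1}}g_{v_i}(a_{i-1},a_{i-1}';y_i).$$
The function $\Psi(a,a',\nu;z)=\Delta_m\cdots\Delta_1\nu$ is continuous and linear in $\nu$, and
$$F_v(a,z)-F_v(a',z)=\Psi(a,a',a-a';z).$$

The $y_i$ depend on disjoint groups of attributes, so they can be chosen one after another. By property 2, we can keep each partial product $\Delta_i\cdots\Delta_1\nu$ nonzero. Thus $\|\Psi(a,a',\nu;\cdot)\|_2>0$ whenever $|\nu|=1$. Compactness gives a positive minimum over $(a,a',\nu)$, which proves (2).

*Step 2: almost every perturbation makes all vertices good.* Fix the perturbations below an internal vertex $v$, and suppose its children are good. We show that $v$ is good for almost every $q_v$.

In the first output coordinate of $q_v$, consider the linear monomial given by the first coordinate of a child's state. That coordinate is not constant. So with the other coefficients fixed, property 1 fails for at most one value of this coefficient.

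For property 2, fix a hidden child $c$ and a sibling of $c$. Let $\tau$ denote the first coordinate of the sibling's state. It is continuous and not constant, so there are attainable $y^1,\ldots,y^D$ at which it takes distinct values $\tau_1,\ldots,\tau_D$.

After rescaling $\nu$, we may assume $\nu_j=1=|\nu|_\infty$ for one of the finitely many indices $j\le k_c$. Fix such a $j$. In the first output coordinate of $q_v$, let $b_0,\ldots,b_{D-1}$ be the coefficients of the monomials $a_j\tau^i$, and fix all other coefficients. The first coordinate of $\Delta_c(g_v+q_v)(a,a';y^l)\nu$ equals
$$\sum_{i=0}^{D-1}b_i\tau_l^i+h_l(a,a',\nu),\qquad l=1,\ldots,D,$$
where $h_l$ is $\gamma'$-Hölder and does not depend on $b$.

If property 2 fails at $(a,a',\nu)$, all $D$ expressions vanish. Inverting the Vandermonde matrix then places $b$ in the image of a cube of dimension at most $3s$ under a $\gamma'$-Hölder map. This image has Hausdorff dimension at most $3s/\gamma'<D$, so it is Lebesgue null in $\mathbb R^D$.

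By compactness, the sets on which either property fails are relatively closed, and hence measurable. Fubini's theorem and induction from the leaves show that almost every admissible $q$ makes every vertex good. Step 1 completes the proof. ∎
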